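\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\pmax}{\overline{p}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wn}[1]{\lVert #1\rVert_{*}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Online Learning over Networks: A Correction\\
and a Short Proof of the DOT-ADMM Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DOT-ADMM lets a network of agents minimize a time-varying sum of convex costs despite asynchrony, packet losses and inexact updates. The main theorem of Bastianello, Deplano, Franceschelli and Johansson asserts that, under metric subregularity, its tracking error is controlled by the noise level and the drift of the solutions, (i) in mean and (ii) almost surely in the limit superior. We show that both assertions are false as printed, and we give a short, self-contained proof of a corrected theorem. The mean bound holds, with the original rate, once the drift assumption is amended and covers the optimal subgradients. The almost sure bound then holds for the limit inferior and for time averages. For the limit superior we prove it in two regimes and give counterexamples in the others. The proof of the mean bound uses only the monotonicity of subdifferentials and one scalar recursion. It needs no dual problem, splitting theory or projection formula.
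\end{abstract}

\section{Introduction}
In online distributed learning, agents fit a common model to private data that keep changing. They compute at different speeds, solve their local problems approximately, and communicate over links that drop or corrupt packets. Bastianello, Deplano, Franceschelli and Johansson~\cite{BDFJ} treat all of these effects together for a version of the alternating direction method of multipliers (ADMM) called DOT-ADMM. In place of strong convexity, they assume that the operator driving the algorithm is metric subregular.

The purpose of this paper is a simpler proof of their main result, \cite[Theorem~1]{BDFJ}.\footnote{Statements of~\cite{BDFJ} are quoted and numbered as in its arXiv version.} That result cannot be proved as printed, because it is false. We therefore prove a corrected statement, and justify each correction by a counterexample.

\subsection{Challenges in the original statement}\label{sec:claims}
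Let $x(k)$ collect the agents' estimates, $z(k)$ their auxiliary variables, and let $\X_k^\star$ be the solution set at time $k$. Let $\nu_e$ bound the mean norm of the errors, and let $\sigma$ bound the smallest distance between a point of $\X_{k-1}^\star$ and a point of $\X_k^\star$. For an explicit rate $\mu<1$, the two claims are\footnote{The initial term is printed in~\cite{BDFJ} as $d_{\T_0}(x(0))$. We read it as $d_{\T_0}(z(0))$, since the operator $\T_0$ acts on $z$.}
\begin{gather}
\E\, d_{\X_k^\star}(x(k))=O\Big(\mu^k d_{\T_0}(z(0))+\tfrac{1-\mu^k}{1-\mu}(\nu_e+\sigma)\Big),\label{eq:claim1}\\
\limsup_{k\to\infty} d_{\X_k^\star}(x(k))=O\Big(\frac{\nu_e+\sigma}{1-\mu}\Big)\quad\text{a.s.}\label{eq:claim2}
\end{gather}
They meet three obstacles.

\subsubsection{Moving subgradients}
The local costs may change while the minimizer of their sum stays fixed. Then $\sigma=0$, but the tracking error need not even be bounded (Example~\ref{ex:dual}).

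\subsubsection{Shrinking solution sets}
Two consecutive solution sets may intersect although the solution that the agents have found is far from the new set (Example~\ref{ex:shrink}).

\subsubsection{Rare events}
Large errors, long outages and unfavorable orders of delivery all recur along an infinite run. Each can make the left side of~\eqref{eq:claim2} infinite (Examples~\ref{ex:gauss}--\ref{ex:schedule}).

\subsection{Review of the state of the art}\label{sec:review}
The closest work is~\cite{BDFJ} itself, and we know of no other proof or correction of its main theorem. Its argument imports two facts from~\cite{BCST}, where the algorithm is derived by Peaceman--Rachford splitting of a dual problem: the operator is averaged, and its fixed points yield solutions. It then computes projections onto the fixed point sets and applies a general result on stochastic operators, \cite[Theorem~3]{BDFJ}. A deterministic analogue of that result, for open networks, appears in~\cite{DBFJ}.

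Several of our ingredients are known. Weighting coordinates by inverse update probabilities is a device of Iutzeler \emph{et al.}~\cite{IBCH} and of Combettes and Pesquet~\cite{CP}. Latafat, Freris and Patrinos~\cite{LFP} combined it with metric subregularity to obtain a linear rate. The resulting one-step estimate is also the core of~\cite{BDFJ}, and we reprove it without claiming novelty. Our proof of averagedness is the classical argument for reflected resolvents~\cite{LM}, written in the variables of the algorithm. The drift of the optimal gradients already enters the tracking bounds of Ling and Ribeiro~\cite{LR} for smooth, strongly convex costs; see also~\cite{YXL}. That a bad order of updates can destabilize a convergent linear iteration goes back to Chazan and Miranker~\cite{CM}.

\subsection{Main contributions}
\begin{itemize}
\item A corrected tracking theorem with the rate of~\cite{BDFJ} and explicit constants, for nonsmooth convex costs with possibly many minimizers (Theorem~\ref{thm:main}). The limit superior and time averages are treated in Corollary~\ref{cor:cases} and Theorem~\ref{thm:avg}.
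\item A short proof. One change of variables gives every property of the algorithm that is needed (Proposition~\ref{prop:admm}), and one recursion gives the probabilistic bounds (Theorem~\ref{thm:op}). The mean bound of \cite[Theorem~3]{BDFJ} is recovered with the same constants under a weaker drift hypothesis.
\item Five counterexamples, with two or three agents, that satisfy all hypotheses of \cite[Theorem~1]{BDFJ}.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:results} recalls the algorithm, then states, discusses and proves the results. Section~\ref{sec:examples} contains the counterexamples and Section~\ref{sec:concl} concludes. The probabilistic arguments are in the appendices.

\section{Preliminaries and problem formulation}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm and $d_{\X}(x)=\inf_{y\in\X}\norm{x-y}$.

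\subsection{Preliminaries}
\subsubsection{Networks and graphs}
The agents are the $n\ge2$ nodes of a connected undirected graph, with self-loops allowed. Node $i$ has neighbor set $\N_i$ of size $\eta_i$, and $\xi=\sum_i\eta_i$. The Laplacian acts on $\phi\in(\R^p)^n$ by $(L\phi)_i=\sum_{j\in\N_i}(\phi_i-\phi_j)$. Its range is $\{g:\sum_ig_i=0\}$, and $\lambda_2$ denotes its smallest positive eigenvalue.

A vector $z\in(\R^p)^\xi$ has one block $z_{ij}$ for each ordered pair with $j\in\N_i$. Define linear maps by
\[
(Ax)_{ij}=x_i,\qquad (Pz)_{ij}=z_{ji}.
\]
Then $(A^\top z)_i=\sum_{j\in\N_i}z_{ij}$, $\norm{Ax}\ge\norm{x}$, and $P=P^\top=P^{-1}$. By connectivity, $PAx=Ax$ exactly when $x_1=\dots=x_n$. We call such an $x$ a \emph{consensus} vector; it satisfies $\norm{Ax}=\sqrt{\xi/n}\,\norm{x}$.

\subsubsection{Operator theory}
For $\T:\R^m\to\R^m$, let $\fix\T$ be its set of fixed points and $d_\T=d_{\fix\T}$. As in~\cite{BDFJ}, $\T$ is \emph{$\gamma$-metric subregular} if
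\begin{equation}\label{eq:msr}
d_\T(z)\le\gamma\norm{z-\T z}\qquad\text{for all }z.
\end{equation}
In particular $\fix\T\ne\emptyset$. It is \emph{$\alpha$-averaged}, $\alpha\in(0,1)$, if $\T z=(1-\alpha)z+\alpha\mathsf Nz$ for a $1$-Lipschitz map $\mathsf N$. In that case, for $y\in\fix\T$,
\begin{equation}\label{eq:avg}
\norm{\T z-y}^2-\norm{z-y}^2\le-\tfrac{1-\alpha}{\alpha}\norm{z-\T z}^2 .
\end{equation}
To see this, put $a=z-y$ and $b=\mathsf Nz-y$. Then $\norm b\le\norm a$, $z-\T z=\alpha(a-b)$, and $\norm{\T z-y}^2=(1-\alpha)\norm a^2+\alpha\norm b^2-\alpha(1-\alpha)\norm{a-b}^2$.

\subsection{Problem formulation}
At time $k=0,1,\dots$ agent $i$ holds a deterministic cost $f_{i,k}:\R^p\to\R\cup\{+\infty\}$, and $\X_k^\star$ is the solution set of
\begin{equation}\label{eq:problem}
\min_x\ \sum_{i=1}^n f_{i,k}(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n .
\end{equation}

\begin{assum}\label{as:convex}
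Every $f_{i,k}$ is proper, lower semicontinuous and convex.
\end{assum}

Write $g\in\partial f_k(x)$ if $g_i\in\partial f_{i,k}(x_i)$ for all $i$. We call $(x,g)$ an \emph{optimal pair} at time $k$ if $x$ is a consensus vector, $g\in\partial f_k(x)$, and $\sum_ig_i=0$. Adding the $n$ subgradient inequalities shows that then $x\in\X_k^\star$.

\begin{assum}\label{as:drift}
There are $\sigma,\delta\ge0$ such that, for every $k\ge1$ and every optimal pair $(x,g)$ at time $k-1$, some optimal pair $(x',g')$ at time $k$ satisfies
\[
\norm{x'-x}\le\sigma,\qquad\norm{g'-g}\le\delta .
\]
\end{assum}

\begin{rem}
This replaces \cite[Assumption~2]{BDFJ}. When the solutions are unique, $\sigma$ has the same meaning as there. For differentiable costs, $\delta$ bounds the change of the local gradients at the optimum. Static costs have $\sigma=\delta=0$, and translated costs $f_{i,k}=f_i(\cdot-c_k)$ have $\delta=0$.
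\end{rem}

\section{The algorithm and convergence results}\label{sec:results}
Fix $\alpha\in(0,1)$, $\rho>0$ and a deterministic $z(0)\in(\R^p)^\xi$. The operators of DOT-ADMM~\cite{BDFJ,BCST} are
\begin{align}
\F_k(z)&=\argmin_x\Big\{\sum_if_{i,k}(x_i)-z^\top Ax+\frac\rho2\norm{Ax}^2\Big\},\label{eq:F}\\
\T_k(z)&=(1-\alpha)z+\alpha P\big(2\rho A\F_k(z)-z\big).\label{eq:T}
\end{align}
The minimization in~\eqref{eq:F} splits into one proximal step per agent. For $k\ge1$ the network computes $x(k)=\F_k(z(k-1))$ and
\begin{equation}\label{eq:alg}
z_{ij}(k)=\begin{cases}[\T_k(z(k-1))]_{ij}+\alpha e_{ij}(k)&\text{if }\beta_{ij}(k)=1,\\ z_{ij}(k-1)&\text{if }\beta_{ij}(k)=0.\end{cases}
\end{equation}
Here $\beta_{ij}(k)=1$ means that agent $j$ finished its step and its packet reached $i$, while $e_{ij}(k)$ combines the computation and transmission errors. Let $\Hc_k$ be the $\sigma$-field generated by these variables up to time $k$, and let $\E_k=\E[\,\cdot\mid\Hc_k]$.

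\begin{assum}\label{as:beta}
$\E_{k-1}\beta_{ij}(k)=p_{ij}$ for constants $p_{ij}\in(0,1]$.
\end{assum}
\begin{assum}\label{as:err}
$\E_{k-1}\norm{e_{ij}(k)}\le\nu_e<\infty$.
\end{assum}

Both hold in the model of~\cite{BDFJ}, where each step is drawn independently of the past. Variables of the same step may depend on each other arbitrarily. Let $\pmin$ and $\pmax$ be the smallest and largest update probabilities, and let $\kappa=\sqrt{\pmax/\pmin}$. The rate is that of~\cite{BDFJ}:
\begin{equation}\label{eq:mu}
\mu=\sqrt{1-\frac{(1-\alpha)\pmin}{\alpha\lambda}},\qquad\lambda>\max\Big\{\gamma^2,\frac{(1-\alpha)\pmin}{\alpha}\Big\}.
\end{equation}

\subsection{Convergence results}
We first state the results; the proofs start in Section~\ref{sec:proofs}. Errors and drift enter through
\begin{equation}\label{eq:const}
\nu=\alpha\xi\nu_e,\qquad\varsigma=\rho\sqrt{\xi/n}\;\sigma+\sqrt{2/\lambda_2}\;\delta .
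\end{equation}

\begin{thm}[Linear convergence]\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:err} hold and let every $\T_k$, $k\ge0$, be $\gamma$-metric subregular. Then:
\begin{itemize}
\item[i)] for every $k\ge1$,
\begin{multline}\label{eq:mean}
\E\,d_{\X_k^\star}(x(k))\\ \le\frac\kappa\rho\Big[\mu^{k-1}d_{\T_0}(z(0))+\frac{1-\mu^k}{1-\mu}(\nu+\varsigma)\Big];
\end{multline}
\item[ii)] almost surely,
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}d_{\X_k^\star}(x(k))\le R:=\frac{\kappa(\nu+\varsigma)}{\rho(1-\mu)} .
\end{equation}
\end{itemize}
\end{thm}

The limit superior can be bounded in two regimes.

\begin{cor}[Particular cases]\label{cor:cases}
In the setting of Theorem~\ref{thm:main}:
\begin{itemize}
\item[i)] If $\pmin=1$ and $\norm{e_{ij}(k)}\le\nu_e$ a.s., then~\eqref{eq:mean} holds a.s.\ without the expectation. Hence $\limsup_kd_{\X_k^\star}(x(k))\le R$ a.s.
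\item[ii)] If $\sigma=\delta=\nu_e=0$, then $\E\,d_{\X_k^\star}(x(k))^2=O(\mu^{2k})$ and $d_{\X_k^\star}(x(k))\to0$ a.s.
\end{itemize}
\end{cor}

For i.i.d.\ errors, as assumed in~\cite{BDFJ}, part ii) of the theorem can be strengthened with no further moment condition.

\begin{thm}[Time averages]\label{thm:avg}
In the setting of Theorem~\ref{thm:main}, let the error vectors $e(1),e(2),\dots$ be i.i.d. Then almost surely
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^Kd_{\X_k^\star}(x(k))\le R .
\]
\end{thm}

\subsection{Discussion of the results}
\subsubsection{Comparison with the original statement}
Bound~\eqref{eq:mean} is~\eqref{eq:claim1} with $\sigma+\delta$ in place of $\sigma$, both understood as in Assumption~\ref{as:drift}. It gives~\eqref{eq:claim1} itself for static costs, and whenever the solutions are unique and $\delta=O(\sigma)$. Example~\ref{ex:dual} shows that a term linear in $\delta$ is unavoidable.

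Claim~\eqref{eq:claim2}, with the same substitution, holds in the regimes of Corollary~\ref{cor:cases}. One leaves them by allowing unbounded errors, or asynchrony together with drift, or asynchrony together with bounded errors. Examples~\ref{ex:gauss}, \ref{ex:outage} and~\ref{ex:schedule} refute the claim in these three cases.

\subsubsection{Comparison with the original proof}
Two steps of~\cite{BDFJ} account for the false conclusions. First, $\fix\T_k$ is taken to be the set of $z$ with $(I+P)z=2\rho PAx$ for some $x\in\X_k^\star$. This omits the subgradient condition in~\eqref{eq:fix} below, which is the source of $\delta$. Second, the Borel--Cantelli argument uses a bound on the mean of a difference as a bound on the mean of its positive part.

The proof below keeps the weighted one-step estimate. The dual problem, the results imported from~\cite{BCST} and the pseudoinverse formula for projections are all replaced by the substitution $w=z-\rho Ax$ and its consequences in Proposition~\ref{prop:admm}. We compare distances to the fixed point sets and never their projections.

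\subsection{Proofs of the results}\label{sec:proofs}
The probabilistic part does not depend on the algorithm.

\begin{thm}\label{thm:op}
Let $\T_k:\R^m\to\R^m$, $k\ge0$, be $\alpha$-averaged and $\gamma$-metric subregular, with $d_{\T_k}(y)\le\varsigma$ for all $y\in\fix\T_{k-1}$. Starting from a deterministic $z(0)$, let
\[
z(k)=(I-B_k)z(k-1)+B_k\big(\T_k(z(k-1))+e_k\big).
\]
Here $e_k$ and $B_k=\operatorname{diag}(\beta_{1,k},\dots,\beta_{m,k})$ are adapted to a filtration $(\Hc_k)$, with $\beta_{\ell,k}\in\{0,1\}$ and $\E_{k-1}\beta_{\ell,k}=p_\ell>0$. Then
\begin{equation}\label{eq:op}
\E\,d_{\T_k}(z(k))\le\kappa\Big[\mu^kd_{\T_0}(z(0))+\sum_{h=1}^k\mu^{k-h}(\E\norm{e_h}+\mu\varsigma)\Big].
\end{equation}
Moreover:
\begin{itemize}
\item[a)] if $\E_{k-1}\norm{e_k}\le\nu$ for all $k$, then almost surely $\liminf_kd_{\T_k}(z(k))\le\kappa(\nu+\mu\varsigma)/(1-\mu)$;
\item[b)] if $\pmin=1$, then~\eqref{eq:op} holds a.s.\ without expectations;
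\item[c)] if $\varsigma=0$ and all $e_k=0$, then $\E\,d_{\T_k}(z(k))^2\le\kappa^2\mu^{2k}d_{\T_0}(z(0))^2$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~A.
\end{proof}

The next proposition contains all that we use about DOT-ADMM.

\begin{prop}\label{prop:admm}
Under Assumption~\ref{as:convex}, the operators~\eqref{eq:F}--\eqref{eq:T} have the following properties.
\begin{itemize}
\item[i)] $\T_k$ is $\alpha$-averaged and $\F_k$ is $(1/\rho)$-Lipschitz.
\item[ii)] $\F_k$ maps $\fix\T_k$ into $\X_k^\star$, and
\begin{multline}\label{eq:fix}
\fix\T_k=\{\rho Ax+w:\ Pw=-w,\\ (x,A^\top w)\text{ is an optimal pair at time }k\}.
\end{multline}
\item[iii)] Under Assumption~\ref{as:drift}, $d_{\T_k}(y)\le\varsigma$ for all $y\in\fix\T_{k-1}$, with $\varsigma$ as in~\eqref{eq:const}.
\end{itemize}
\end{prop}
\begin{proof}
The optimality condition of~\eqref{eq:F} says that $x=\F_k(z)$ if and only if
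\begin{equation}\label{eq:split}
z=\rho Ax+w\quad\text{with}\quad A^\top w\in\partial f_k(x).
\end{equation}
In these variables $\T_k(z)=(1-\alpha)z+\alpha P(\rho Ax-w)$.

i) Let $\Delta$ denote the difference between the values at two points $z,z'$. Subdifferentials are monotone, so $\langle A\Delta x,\Delta w\rangle=\langle\Delta x,A^\top\Delta w\rangle\ge0$. Hence both $\norm{\rho A\Delta x-\Delta w}$ and $\norm{\rho A\Delta x}$ are at most $\norm{\rho A\Delta x+\Delta w}=\norm{\Delta z}$. Both claims follow, since $P$ is an isometry and $\norm{\Delta x}\le\norm{A\Delta x}$.

ii) The equation $\T_k(z)=z$ reads $\rho(I-P)Ax+(I+P)w=0$. The two terms are orthogonal, so it holds exactly when $x$ is a consensus vector and $Pw=-w$. The latter implies $\sum_i(A^\top w)_i=\sum_{i,j}w_{ij}=0$. With~\eqref{eq:split} this gives~\eqref{eq:fix}, and $\F_k(z)=x\in\X_k^\star$.

iii) Any $u\in(\R^p)^n$ with $\sum_iu_i=0$ can be written as
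\begin{equation}\label{eq:flow}
u=A^\top v,\qquad Pv=-v,\qquad\norm v^2\le2\norm u^2/\lambda_2 .
\end{equation}
Indeed, solve $L\phi=u$ and set $v_{ij}=\phi_i-\phi_j$, so that $\norm v^2=2\phi^\top L\phi\le2\norm{L\phi}^2/\lambda_2$. Now write $y=\rho Ax+w\in\fix\T_{k-1}$ as in~\eqref{eq:fix}. Apply Assumption~\ref{as:drift} to $(x,g)=(x,A^\top w)$, and~\eqref{eq:flow} to $u=g'-g$. By~\eqref{eq:fix}, $\rho Ax'+w+v\in\fix\T_k$. Its distance from $y$ is at most $\rho\norm{A(x'-x)}+\norm v\le\varsigma$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:cases}}
Since $\F_k$ is $(1/\rho)$-Lipschitz and maps $\fix\T_k$ into $\X_k^\star$, and by Proposition~\ref{prop:admm}~iii),
\begin{equation}\label{eq:transfer}
\rho\,d_{\X_k^\star}(x(k))\le d_{\T_k}(z(k-1))\le d_{\T_{k-1}}(z(k-1))+\varsigma .
\end{equation}
By the same proposition, Theorem~\ref{thm:op} applies to~\eqref{eq:alg} with $e_k=\alpha e(k)$, and $\E_{k-1}\norm{e_k}\le\alpha\xi\nu_e=\nu$. Insert~\eqref{eq:op} at time $k-1$ into~\eqref{eq:transfer}. As $\kappa\ge1$ and
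\[
\varsigma+\sum_{j=0}^{k-2}\mu^j(\nu+\mu\varsigma)\le\frac{1-\mu^k}{1-\mu}(\nu+\varsigma),
\]
we obtain~\eqref{eq:mean}. Inserting a), b) and c) instead gives~\eqref{eq:liminf}, Corollary~\ref{cor:cases}~i), and the mean square bound in Corollary~\ref{cor:cases}~ii). In the last case $\sum_kd_{\X_k^\star}(x(k))^2$ has finite mean, so its terms tend to zero a.s.\hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:avg}}
See Appendix~B.

\section{Counterexamples:\\ mean and almost sure bounds}\label{sec:examples}
Throughout this section $p=1$, $\rho=1$, $\alpha=1/2$, and every node has a self-loop, as in~\cite{BDFJ}. A delivered packet then produces the update
\begin{equation}\label{eq:exz}
z_{ij}(k)=\tfrac12\big(z_{ij}(k-1)-z_{ji}(k-1)\big)+x_j(k)+\tfrac12e_{ij}(k).
\end{equation}
Unless stated otherwise, all packets are delivered and there are no errors.

In each example $\T_k$ is affine, and its linear part $M_k$ takes at most two values. An optimal pair exists at every time, so $\fix\T_k\neq\emptyset$ by~\eqref{eq:fix} and~\eqref{eq:flow}. Thus~\eqref{eq:msr} holds with $1/\gamma$ equal to the least positive singular value among the matrices $I-M_k$. All hypotheses of \cite[Theorem~1]{BDFJ} are therefore met, with the values of $\sigma$ given below.

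Examples~\ref{ex:dual}--\ref{ex:outage} have two adjacent agents. For the costs $f_{i,k}(x)=(x-c_{i,k})^2$, condition~\eqref{eq:split} gives
\begin{equation}\label{eq:exx}
x_i(k)=\tfrac12c_{i,k}+\tfrac14\big(z_{i1}(k-1)+z_{i2}(k-1)\big).
\end{equation}

\subsection{The mean bound}
\begin{exa}[Moving subgradients]\label{ex:dual}
Let $c_{1,k}=-c_{2,k}=c_k$. Then $\X_k^\star=\{0\}$ for all $k$, so $\sigma=\nu_e=0$, and each of~\eqref{eq:claim1} and~\eqref{eq:claim2} asserts that $x(k)\to0$. Put $t=(x_1-x_2)/2$ and $a=(z_{12}-z_{21})/2$. By~\eqref{eq:exz} and~\eqref{eq:exx}, $a(k)=a(k-1)-t(k)$ for $k\ge1$, and $t(k)=c_k/2+a(k-2)/4$ for $k\ge2$. Therefore
\[
t(k)-t(k-1)+\tfrac14t(k-2)=\tfrac12(c_k-c_{k-1}),\qquad k\ge3 .
\]
Since $\norm x\ge\sqrt2\,|t|$, every initial condition leads to
\[
\limsup_k\norm{x(k)}\ge\tfrac{2\sqrt2}{9}\limsup_k|c_k-c_{k-1}| .
\]
For $c_k=(-1)^k$ the error does not tend to zero. For $c_k=k^2$ it is unbounded, so no choice of hidden constants rescues either claim. The optimal gradients are $(-2c_k,2c_k)$. Hence $c_k=\delta k/(2\sqrt2)$ satisfies Assumption~\ref{as:drift} and gives $\limsup_k\norm{x(k)}\ge\delta/9$.
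\end{exa}

\begin{exa}[Shrinking solution sets]\label{ex:shrink}
Fix $K\ge1$. Let both costs be $0$ for $k<K$ and $x^2$ for $k\ge K$, and let all $z_{ij}(0)=1$. The optimal gradients are always zero and $\X_k^\star\subseteq\X_{k-1}^\star$. So $\sigma=0$ in the sense of \cite[Assumption~2]{BDFJ}, and also in the stronger sense of \cite[Remark~1]{BDFJ}. The point $z(0)$ is fixed by $\T_k$ for $k<K$, so the right side of~\eqref{eq:claim1} vanishes. Yet $x(K)=(\frac12,\frac12)$ and $\X_K^\star=\{0\}$. This is why Assumption~\ref{as:drift} asks that every \emph{old} solution be near a new one.
\end{exa}

\subsection{The almost sure bound}
The remaining examples also satisfy Assumption~\ref{as:drift}, with $\delta=0$. In each of them the tracking error is a.s.\ unbounded, so its limit superior is $+\infty$.

\begin{exa}[Unbounded errors]\label{ex:gauss}
Let $c_{i,k}=0$, so $\sigma=0$, and let the $e_{ij}(k)$ be independent standard Gaussians. By~\eqref{eq:exz} and~\eqref{eq:exx}, $s=x_1+x_2$ satisfies
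\[
s(k+1)-\tfrac12s(k)=\tfrac18\textstyle\sum_{i,j}e_{ij}(k).
\]
The right sides are i.i.d.\ Gaussian and hence a.s.\ unbounded. So is $s(k)$.
\end{exa}

\begin{exa}[Asynchrony and drift]\label{ex:outage}
Let $c_{1,k}=c_{2,k}=k$, so that $\X_k^\star=\{(k,k)\}$ and $\sigma=\sqrt2$. Let the $\beta_{ij}(k)$ be independent fair coins. Almost surely, for every $N$ there are steps $k,\dots,k+N-1$ in which nothing is delivered. During them $z$ is frozen, so by~\eqref{eq:exx} the errors $x_1(k)-k$ and $x_1(k+N)-(k+N)$ differ by $N/2$.
\end{exa}

\begin{exa}[Asynchrony and bounded errors]\label{ex:schedule}
Take the path $1$--$2$--$3$ with static costs $f_1=f_2=0$, and let $f_3$ be $0$ at the origin and $+\infty$ elsewhere. Then $\X^\star=\{0\}$, $\sigma=0$, and
\[
x_1=\tfrac12(z_{11}+z_{12}),\quad x_2=\tfrac13(z_{21}+z_{22}+z_{23}),\quad x_3=0 .
\]
First consider two delivery patterns, repeated without errors.

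\emph{Pattern I} updates only $z_{11},z_{12},z_{21},z_{22}$. With $z_{23}=t$ frozen, this is synchronous DOT-ADMM for two agents with costs $0$ and $(x-t)^2/2$. Its operator is affine, and by~\eqref{eq:fix} its only fixed point is $(t,t,t,t)$. By Theorem~\ref{thm:op} the four variables tend to $t$, and so does $x_2$.

\emph{Pattern II} updates only $z_{23},z_{32}$, so $q=z_{21}+z_{22}$ is frozen. With $a=(z_{23}-z_{32})/2$, \eqref{eq:exz} gives $z_{23}(k)=a(k-1)$ and $a(k)=a(k-1)-x_2(k)/2$. From the third step on, therefore, $x_2(k)=x_2(k-1)-x_2(k-2)/6$. Both characteristic roots lie in $(0,1)$. Hence $x_2\to0$ and $(z_{23},z_{32})\to(-q,q)$.

Call $N$ steps of Pattern I followed by $N$ steps of Pattern II a cycle. A cycle acts linearly on $z$, and its limit as $N\to\infty$ replaces $z_{23}$ by $-2z_{23}$. After $r$ cycles and $N$ more steps of Pattern I, $x_2$ is thus a linear function of the starting point $z$ which tends to $(-2)^rz_{23}$ as $N\to\infty$. So for every $C$ there is a finite schedule for which the coefficient of the initial $z_{23}$ in the final $x_2$ exceeds $C$ in modulus.

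Now let the $\beta_{ij}(k)$ be fair coins and the $e_{ij}(k)$ fair signs $\pm1$, all independent. Consider a window in which one step updates $z_{23}$ and this schedule follows. Flipping $e_{23}$ in the first step changes $z_{23}$ by $1$, and hence the final $x_2$ by more than $C$. Whatever the past, the window therefore ends with $|x_2|>C/2$ with probability at least some constant $\pi_C>0$. Among infinitely many disjoint windows this happens almost surely, and $C$ is arbitrary.
\end{exa}

\section{Conclusions}\label{sec:concl}
Under metric subregularity, DOT-ADMM tracks the solutions of a convex online problem in mean at the rate given in~\cite{BDFJ}, provided the drift of the optimal pairs is bounded. This follows from one monotonicity inequality and one scalar recursion. Along a single run, the same radius bounds the limit inferior of the error and, for i.i.d.\ errors, its long-run average. It does not in general bound the peaks. How fast those peaks can grow is a question we have not addressed.

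\section*{Appendix A: Proof of Theorem~\ref{thm:op}}
Define
\[
\wn z^2=\sum_\ell\frac{\pmin}{p_\ell}z_\ell^2,\qquad D_k(z)=\inf_{y\in\fix\T_k}\wn{z-y}.
\]
Since $\wn z\le\norm z\le\kappa\wn z$, we have $D_k\le d_{\T_k}\le\kappa D_k$ and $D_k\le D_{k-1}+\varsigma$.

Write $z=z(k-1)$, and let $z^+=(I-B_k)z+B_k\T_kz$ be the update without error. Given $\Hc_{k-1}$, coordinate $\ell$ is replaced with probability $p_\ell$, which cancels the denominator of its weight. So for each $y\in\fix\T_k$,
\begin{align*}
&\E_{k-1}\wn{z^+-y}^2\\
&\quad=\wn{z-y}^2+\pmin\big(\norm{\T_kz-y}^2-\norm{z-y}^2\big)\\
&\quad\le\wn{z-y}^2-(1-\mu^2)D_k(z)^2,
\end{align*}
by~\eqref{eq:avg}, \eqref{eq:msr} and~\eqref{eq:mu}. Taking the infimum over a countable dense set of $y$ gives $\E_{k-1}D_k(z^+)^2\le\mu^2D_k(z)^2$. With $Y_k=D_k(z^+)$ and $V_k=D_k(z(k))$, and since $z(k)=z^++B_ke_k$, we have
\begin{equation}\label{eq:step}
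V_k\le Y_k+\norm{e_k},\qquad\E_{k-1}Y_k^2\le\mu^2(V_{k-1}+\varsigma)^2 .
\end{equation}

\emph{Mean bound.} By~\eqref{eq:step} and the conditional Jensen inequality,
\begin{equation}\label{eq:rec}
\E_{k-1}V_k\le\mu V_{k-1}+\mu\varsigma+\E_{k-1}\norm{e_k}.
\end{equation}
Taking expectations and iterating gives~\eqref{eq:op}. If $\pmin=1$, then $z^+=\T_kz$ a.s.\ is determined by $\Hc_{k-1}$. Hence $Y_k\le\mu(V_{k-1}+\varsigma)$ a.s., and the same iteration gives b). In case c), \eqref{eq:step} gives $\E V_k^2\le\mu^2\E V_{k-1}^2$.

\emph{Almost sure bound.} Let $c=(\nu+\mu\varsigma)/(1-\mu)$ and $U=\liminf_kV_k$. Iterating~\eqref{eq:rec} from time $h$ gives $\E_hV_k\le\mu^{k-h}V_h+c$. By the conditional Fatou lemma, $\E_hU\le c$ for every $h$. In particular $U$ is integrable. L\'evy's upward theorem~\cite[Ch.~14]{W} states that $\E_hU\to U$ a.s.\ for any integrable $U$ that is measurable with respect to the $\sigma$-field generated by $\bigcup_h\Hc_h$. Thus $U\le c$ a.s., which proves a).\hfill$\square$

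\section*{Appendix B: Proof of Theorem~\ref{thm:avg}}
We keep the notation of Appendix~A, with $e_k=\alpha e(k)$, and truncate as in Kolmogorov's proof of the strong law of large numbers~\cite[Ch.~12]{W}. The variables $\varepsilon_k=\norm{e_k}$ are i.i.d.\ with mean at most $\nu$.

\emph{Truncation.} Fix $N\ge1$ and replace $e_k$ by $0$ whenever $\varepsilon_k>Nk$. This alters the run with probability at most $\sum_{k\ge1}\mathbb P[\varepsilon_1>Nk]\le\nu/N$. Since $N$ is arbitrary, it suffices to prove the bound for the altered run, for which~\eqref{eq:transfer} and~\eqref{eq:step} still hold. Let $b_k^2=\E[\varepsilon_1^2\mathbf 1_{\{\varepsilon_1\le Nk\}}]$. For $t\ge0$ we have $\sum_{k\ge1}\min\{1,t^2/k^2\}\le\int_0^\infty\min\{1,t^2/s^2\}\,ds=2t$. Therefore
\[
\sum_{k\ge1}\frac{b_k^2}{k^2}\le N^2\,\E\sum_{k\ge1}\min\Big\{1,\frac{\varepsilon_1^2}{N^2k^2}\Big\}\le2N\nu .
\]

\emph{Fluctuations.} Put $v_k=(\E V_k^2)^{1/2}$. By~\eqref{eq:step} and Minkowski's inequality, $v_k\le\mu v_{k-1}+\varsigma+b_k$, so
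\[
\frac{v_k}{k+1}\le\mu\,\frac{v_{k-1}}{k}+\frac{\varsigma+b_k}{k}.
\]
The last term is square summable and $\mu<1$, so $(v_{k-1}/k)_{k\ge1}$ is square summable. The martingale differences $Z_k=Y_k-\E_{k-1}Y_k$ satisfy $\E Z_k^2\le(v_{k-1}+\varsigma)^2$. Hence the martingale $\sum_{k\le K}Z_k/k$ is bounded in $L^2$ and converges a.s. By Kronecker's lemma, $K^{-1}\sum_{k\le K}Z_k\to0$ a.s.

\emph{Summation.} By~\eqref{eq:step}, $V_k\le\mu V_{k-1}+\mu\varsigma+Z_k+\varepsilon_k$. Summing over $k=1,\dots,K$ gives
\[
(1-\mu)\sum_{k=0}^{K-1}V_k\le V_0+K\mu\varsigma+\sum_{k=1}^K(Z_k+\varepsilon_k).
\]
The strong law for $(\varepsilon_k)$ now yields
\[
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}V_k\le\frac{\nu+\mu\varsigma}{1-\mu}\quad\text{a.s.}
\]
Finally, $d_{\X_k^\star}(x(k))\le(\kappa/\rho)(V_{k-1}+\varsigma)$ by~\eqref{eq:transfer}, and the bound $R$ follows.\hfill$\square$

\end{document}
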